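# Selective Sampling for the Maximum of a Regression Function When the Metric Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to estimate the maximum of a function, and the set on which it is attained, from noisy values at sequentially chosen points. Optimal procedures for this problem are usually given the metric in which the function is smooth, or partitions that fit this metric. We show that this information is unnecessary for every translation invariant metric, in every dimension. Our algorithm is told only a lower bound for the volumes of the balls and a crude modulus of continuity. Under polynomial volume growth it matches, up to logarithmic factors, the best procedure that knows the metric. The balls may be thin, tilted or disconnected, and invariance is needed only locally. In fixed dimension the running time is polynomial in the inverse accuracy. We also obtain the zooming rate for cumulative regret, and show that without invariance an unknown metric can cost a polynomial factor.

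**Keywords:** Noisy optimization, level sets, unknown metric, adaptive confidence bands, continuum-armed bandits, almost periods.

## 1. Introduction

Let $Y=\eta(X)+\xi$, where $\eta$ is an unknown function of $d$ variables, $\xi$ is noise, and the statistician chooses each design point $X$ after seeing the earlier responses. We want to estimate $M=\max\eta$ and to enclose $L_M=\{\eta=M\}$ in a set all of whose points are nearly optimal. Suppose that $\eta$ is Lipschitz in a known metric whose balls of radius $t$ have volume of order $t^D$, and that $\{\eta\ge M-t\}$ has volume $O(t^\gamma)$. Then about $\varepsilon^{-(2+D-\gamma)}$ responses give accuracy $\varepsilon$. This is the rate associated with zooming algorithms (Kleinberg et al. (2008), Bubeck et al. (2011)).

Minsker (2013) attained this rate, for both $M$ and $L_M$, for the metrics $\|x-y\|^\beta$ with unknown $\beta$, under a self-similarity condition. He presented the result as a step towards adaptation to an unknown smoothness or metric, and proposed adaptive confidence bands as the route to it.

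Much has since been learned about unknown smoothness. For optimization one can adapt to it (Munos (2011), Valko et al. (2013), Grill et al. (2015), Bartlett et al. (2019)). For cumulative regret one cannot in general (Locatelli and Carpentier (2018), Hadiji (2019)). These positive results, like those of Slivkins (2011), measure complexity in a fixed tree of cells. Bull (2015) goes further and adapts to boxes parallel to the axes.

The orientation of the cells affects the exponent. Suppose that near its maximum
$$\eta(x)=M-|\langle u,x-x^*\rangle|-\|x-x^*\|_2^2$$
for a generic unit vector $u$. The guarantees based on cubes or on boxes parallel to the axes are then of order $\varepsilon^{-(d+3)/2}$, while the right metric gives $\varepsilon^{-2}$.

We solve the adaptation problem for the class of all translation invariant metrics. Our main result, Theorem 11, gives one algorithm that returns $\hat M$ and $\hat L$ with
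$$L_M\subseteq\hat L\subseteq\{\eta\ge M-\varepsilon\},\qquad |\hat M-M|\le\varepsilon$$
after $\varepsilon^{-(2+D-\gamma)}\,\mathrm{polylog}(1/\varepsilon)$ responses. It needs no list of candidate metrics, no convexity of the balls and no self-similarity. It also covers smoothness of order up to two and metrics that vary slowly with position. If only $M$ and one nearly optimal point are wanted, $D$ need not be known either.

The closest ideas come from estimation with a passive design. Goldenshluger and Lepski (2009) select among convolution kernels, including rotated ones, at a price that depends on the entropy of the family. We borrow their use of the fact that convolutions commute. Juditsky and Nemirovski (2009) and Harchaoui et al. (2015) compete with an arbitrary filter by working in the Fourier domain. Their bounds lose a power of the ratio between the size of the window and the effective size of the filter. For thin or scattered balls this ratio is polynomial in $1/\varepsilon$. We avoid both costs by eliminating individual *shifts* instead of selecting a metric.

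Section 2 gives the assumptions and outlines the method. Section 3 contains the lower bounds, and Section 4 the algorithm and its analysis.

## 2. Notations, assumptions and overview of results

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure $\mathrm{Vol}$ and the distance $\|x-y\|\le1/2$ induced by the sup-norm. Put
$$\Delta=M-\eta,\qquad E_t=\{x:\Delta(x)\le t\}.$$
A design point may be used repeatedly, and the responses are conditionally independent given the points. The notation $\tilde O$ hides logarithmic factors, as well as constants that depend on $d$ and on the parameters in the assumptions.

**Assumption 1** *Given $X=x$, the noise satisfies $\mathbb E e^{s\xi}\le e^{s^2/2}$ for all $s\in\mathbb R$. The function $\eta$ takes values in $[0,1]$, and $|\eta(x)-\eta(y)|\le B\|x-y\|^\nu$ for known $B\ge1$ and $\nu\in(0,1]$.*

The Hölder condition serves only to choose a grid. It does not affect the power of $\varepsilon$ in the number of responses.

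**Assumption 2** *There are $K>0$ and $\gamma\ge0$ such that $\mathrm{Vol}(E_t)\le Kt^\gamma$ for all $t>0$.*

We describe smoothness by a volume as well. Let
$$\Omega(x,v)=2\eta(x)-\eta(x+v)-\eta(x-v),\qquad P_t=\{v:\ \Omega(x,v)\le t\text{ for all }x\}.$$
The case to keep in mind is $\mathrm{Vol}(P_t)\ge\lambda t^D$, with nothing known about the shape of $P_t$. The next definition lets the set of shifts change from one window to another.

**Definition 1** *For $t>0$ and $R\ge1$, let*
$$\psi(t,R)=\sup_{0<r\le1/2}\ \inf_{z\in\mathbb T^d}\mathrm{Vol}\big\{v:\ \|v\|\le r,\ \ \Omega(x,v)\le t\text{ whenever }\|x-z\|\le Rr\big\}.$$

Taking $r=1/2$ gives the first inequality below, and taking $x=z\in L_M$ gives the second:
$$\mathrm{Vol}(P_t)\le\psi(t,R)\le\mathrm{Vol}(E_t).\tag{1}$$

**Assumption 3** *There are $\lambda,D>0$ such that $\psi(t,R)\ge\lambda(t/R)^D$ for all $t\in(0,1]$ and $R\ge1$.*

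We write a translation invariant pseudometric as $\rho(x-y)$, and put $\varphi(t)=\mathrm{Vol}\{\rho\le t\}$.

**Lemma 2** *Assumption 3 holds in each of the following cases.*

1. *The function $\eta$ is 1-Lipschitz for a translation invariant pseudometric with $\varphi(t)\ge\lambda_0t^D$ for $t\le1$.*
2. *We have $\eta(x)=F(\langle k_1,x\rangle,\dots,\langle k_s,x\rangle)$, where $F$ is $\beta$-Hölder on $\mathbb T^s$, $\beta\le1$, and $k_1,\dots,k_s\in\mathbb Z^d$ are linearly independent. Here $D=s/\beta$, and $\lambda$ does not depend on the $k_i$.*
3. *For all $x$ and all $v\in\mathbb R^d$ we have $\Omega(x,v)\le B_1\max_i|\langle u_i(x),v\rangle|^{\beta_i}$, where $\beta_i\in(0,2]$ and $(u_i(x))$ is an orthonormal basis. Either the basis is constant, or it is Lipschitz in $x$ and $\max\beta_i\le2\min\beta_i$. Here $D=\sum_i1/\beta_i$.*

**Proof** In case 1, $P_t\supseteq\{\rho\le t/2\}$. Case 2 reduces to case 1, because $x\mapsto(\langle k_i,x\rangle)_i$ maps the uniform distribution to the uniform distribution. For a constant basis, $P_t$ contains a box with half-sides $ct^{1/\beta_i}$.

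For a Lipschitz basis, take the box with axes $u_i(z)$ and half-sides $cR^{-1/2}t^{1/\beta_i}$, and let $r=c\sqrt d\,R^{-1/2}t^{1/\max\beta_i}$. Suppose that $v$ is in this box and $\|x-z\|\le Rr$. Then
$$|\langle u_i(x)-u_i(z),v\rangle|=O(Rr^2)=O(c^2t^{1/\beta_i}),$$
so $\Omega(x,v)\le t$ if $c$ is small. The box has volume $(2c)^dR^{-d/2}t^D$, and $D\ge d/2$. ■

**Definition 3** *The class $\mathcal P(D,\gamma)$ consists of the problems satisfying Assumptions 1–3.*

By (1), this class is empty unless $\gamma\le D$.

### 2.1. Overview of estimation technique

The outer loop is that of Minsker (2013). At accuracy $t$ we hold a search domain $A$ comparable to $E_t$. We estimate $\eta$ on $A$ in sup-norm and then shrink $A$. The difficulty is to make this estimate with about one design point per ball when the balls are unknown.

First we truncate $\eta$ from below, at a level close to $M$. The truncated function $f$ is known outside $A$, so a random sample of the whole torus has to be paid for only inside $A$. The shifts in Definition 1 are almost periods of $f$, on their windows.

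Next we keep a set $S$ of candidate shifts that contains all the almost periods. Let $h$ be the estimate of $f$ obtained by averaging over $S$. We form the *witness*
$$g=\exp(\Lambda|f-h|+\mathbf i f),\qquad \mathbf i^2=-1,$$
with $\Lambda$ logarithmically large. It has three properties.

* The almost periods of $f$ change $g$ by a factor close to one. Hence $g$ has few significant Fourier coefficients and can be recovered from a sparse sample.
* Once $g$ is recovered, every shift can be tested against it without further responses.
* The mass of $g$ lies where the error $|f-h|$ is largest. If that error is not small, a fixed fraction of $S$ fails the test.

The last event can occur only logarithmically many times, so the process ends with an estimate that is accurate at every point.

## 3. Lower bounds

In this section the noise is standard normal. A procedure is *$\varepsilon$-accurate* on a class if, for each member, it stops and satisfies $|\hat M-M|\le\varepsilon$ with probability at least $3/4$. We write $n$ for the number of responses it requests.

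**Lemma 4** *Suppose that the functions $\eta_j-\eta_0$, $1\le j\le N$, are nonzero on disjoint sets, that they are bounded by $H$ in absolute value, and that $\max\eta_j>\max\eta_0+2\varepsilon$. Then every procedure that is $\varepsilon$-accurate on $\{\eta_0,\dots,\eta_N\}$ has $\mathbb E_{\eta_0}n\ge N/H^2$.*

**Proof** We may assume that $\mathbb E_{\eta_0}n<\infty$. Let $n_j$ count the requests in $\{\eta_j\ne\eta_0\}$. The event $\{\hat M\le\max\eta_0+\varepsilon\}$ has probability at least $3/4$ under $\eta_0$ and at most $1/4$ under $\eta_j$. The chain rule and the data processing inequality for relative entropy (see Lemma 1 in Kaufmann et al. (2016)) give $\frac12H^2\,\mathbb E_{\eta_0}n_j\ge\frac12\log3$. Sum over $j$. ■

The next theorem records what it costs to estimate $M$ when the metric is known. The argument is standard. Related bounds appear in Auer et al. (2007), Wang et al. (2018), Bachoc et al. (2021) and Zhao (2026).

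**Theorem 5** *Let $\rho$ be a continuous translation invariant pseudometric, known to the statistician.*

1. *Suppose that a procedure is $\varepsilon$-accurate on all 1-Lipschitz functions with values in $[0,1]$. Then at every $\frac12$-Lipschitz function $\eta$ with values in $[0,\frac12]$,*
$$\mathbb E_\eta n\ge\sup_{\varepsilon\le t\le1/8}\frac{\mathrm{Vol}(E_t)}{16t^2\varphi(16t)}.\tag{2}$$
2. *Let $\varphi(t)\asymp t^D$ for $t\le1$, let $0<\gamma\le D$, and let $K$ be large enough. Suppose that a procedure is $\varepsilon$-accurate on those 1-Lipschitz functions with values in $[0,1]$ that satisfy Assumption 2. For small $\varepsilon$, it has $\mathbb En\ge c\,\varepsilon^{-(2+D-\gamma)}$ at one of them.*

**Proof** Choose a maximal family of points $x_j\in E_t$ at mutual $\rho$-distances greater than $16t$. It has at least $\mathrm{Vol}(E_t)/\varphi(16t)$ members. Lemma 4, applied to $\eta_0=\eta$ and $\eta_j=\eta_0+(4t-\rho(\cdot-x_j)/2)_+$, gives (2).

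For part 2, put $r=C_1\varepsilon^{\gamma/D}$ with $C_1$ large, and take
$$\eta_0=\tfrac12-\tfrac12\min\{1,\ \min(\rho,2\varepsilon)+(\rho-r)_+\}.$$
This function is $\frac12$-Lipschitz and has $E_\varepsilon=\{\rho\le r\}$. Use the construction above with $t=\varepsilon$, starting the family with $x_0=0$ and adding bumps only at the other points. This gives at least $c\,\varepsilon^{\gamma-D}$ alternatives.

It remains to check Assumption 2 for each $\eta_j$, $j\ge0$. For $s<\varepsilon$, its set $E_s$ lies in $\{\rho(\cdot-x_j)\le2s\}$. For $\varepsilon\le s<1/2$, it lies in $\{\rho\le r+8s\}$. Both sets have volume $O(s^\gamma)$. ■

When $\gamma=D$, a known metric allows $\tilde O(\varepsilon^{-2})$ responses, whether or not it is invariant. For an unknown metric, some structure beyond the volumes of the balls is necessary.

**Theorem 6** *Let $D>2$, $D\ge d$ and $0<\nu<d/D$. For small $\varepsilon$ there is a family of functions with the following properties, where no constant depends on $\varepsilon$.*

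* *Each member satisfies Assumptions 1 and 2 with $\gamma=D$.*
* *Each member is 1-Lipschitz for some pseudometric whose balls of radius $t\le1$ all have volume at least $ct^D$.*
* *Every $\varepsilon$-accurate procedure has $\mathbb En\ge c\,\varepsilon^{-2-(D-2)(1-\nu D/d)}$ at some member.*

**Proof** Put $\beta=d/D$, $r=(3\varepsilon)^{1/\beta}$ and $T=r^\nu\ge3\varepsilon$. Let $z$ range over a grid of spacing $4r$ in $[2r,T^{1/\beta}]^d$. This grid has $N\asymp(T/\varepsilon)^D$ points. Define
$$\eta_0(x)=1-3\varepsilon-\|x\|^\beta,\qquad \eta_z(x)=\max\big\{\eta_0(x),\ 1-\|x-z\|^\beta-2(\|x-z\|-r)_+^\nu\big\}.$$
These functions are $\nu$-Hölder with constant 3. Each set $E_t$ is covered by two sup-norm balls of radius $t^{1/\beta}$, which gives Assumption 2.

Since $\|x\|^\beta\le\|x-z\|^\beta+T$, the difference $\eta_z-\eta_0$ is at most $2T$ and vanishes when $\|x-z\|\ge2r$. Lemma 4 gives $\mathbb E_{\eta_0}n\ge N/(4T^2)$, which is the stated bound.

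For a member $\eta$, use the pseudometric $|\eta(x)-\eta(y)|$. The distribution of $\|x\|^\beta$ gives mass at least $2^ds^D$ to any interval of length $s$ in its range. This settles the case of $\eta_0$. The function $\eta_z$ equals $1-\|x-z\|^\beta$ when $\|x-z\|\le r$, and equals $\eta_0$ on the half-torus $\{-1/2\le x_1\le0\}$. So any interval of length $s$ in its range has mass at least $(s/2)^D$. ■

## 4. Upper bounds

### 4.1. Preliminary results

Near the maximum, second differences control first differences. The following is a discrete form of the inequality of Glaeser (1963).

**Lemma 7** *Let $\kappa\ge0$. If $\Omega(y-jv,v)\le\kappa$ for $0\le j<m$, then $\Delta(y+v)-\Delta(y)\le\Delta(y)/m+m\kappa$.*

**Proof** Put $a_j=\Delta(y-jv)$. The hypothesis says that $a_j-a_{j+1}\ge a_{j-1}-a_j-\kappa$. Hence $a_j-a_{j+1}\ge a_{-1}-a_0-m\kappa$ for $0\le j<m$. Sum over $j$ and use $a_m\ge0$. ■

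Let $G$ be a finite abelian group with $|G|\ge4$. Fix $b>0$ and the constants
$$\theta=10^{-4},\qquad \Lambda=\frac{\log|G|}{\theta},\qquad \omega=\frac{\theta}{10\Lambda}.\tag{3}$$
For a function $g$ on $G$ and a nonempty set $S\subseteq G$, write
$$T_vg=g(\cdot+v),\qquad \mathrm{Av}_Sg=\frac1{|S|}\sum_{v\in S}T_vg,\qquad \|g\|_2^2=\sum_x|g(x)|^2.$$
Let $\mathcal Hg$ be obtained by keeping the $m=\min(|G|,\lfloor4|G|/b\rfloor)$ Fourier coefficients of $g$ of largest modulus and setting the others to zero. A *$p$-sample* is a random subset of $G$ that contains each point independently with probability $p$.

**Proposition 8** *Let $U$ be a $p$-sample.*

1. *If $f:G\to[0,1]$ and $|S|\ge b$, then with probability at least $1-2|G|e^{-pb\omega^2/3}$,*
$$\|\mathrm{Av}_S(f1_U/p)-\mathrm{Av}_Sf\|_\infty\le\omega.$$
2. *Let $g:G\to\mathbb C$ satisfy $|T_vg-g|\le\theta|g|$ pointwise for at least $b$ shifts $v$. Then with probability at least $1-4|G|e^{-pb\theta^2/20}$,*
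$$\|\mathcal H(g1_U/p)-g\|_2\le5\theta\|g\|_2.$$

*If $p=1$, both bounds hold surely.*

**Proof** See Appendix A. Part 2 combines the Parseval bound for the large spectrum of a set, familiar from Bogolyubov's argument (Tao and Vu (2006)), with hard thresholding (Donoho and Johnstone (1994)). ■

### 4.2. Model selection by elimination of shifts

For $f:G\to[0,1]$, let
$$\mathrm{Per}(f)=\{v\in G:\ \|T_vf-f\|_\infty\le\omega\}.$$
Given $\delta\in(0,1)$, put
$$I=\lceil\Lambda\rceil,\qquad p=\min\Big\{1,\ \frac{3\log(6I|G|^2/\delta)}{b\,\omega^2}\Big\},$$
and draw independent $p$-samples $U_1,V_1,\dots,U_I,V_I$. The following procedure reads $f$ only on these sets. Its exponential weighting of errors is in the spirit of boosting (Freund and Schapire (1997)).

> **Procedure SHIFT$(f)$.** Start with $S=G$. For $j=1,\dots,I$:
>
> 1. Put $h=\mathrm{Av}_S(f1_{U_j}/p)$.
> 2. With $g=\exp(\Lambda|f-h|+\mathbf i f)$, compute $\hat g=\mathcal H(g1_{V_j}/p)$.
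> 3. Put $S'=\{v\in S:\ \|T_v\hat g-\hat g\|_2\le12\theta\|\hat g\|_2\}$.
> 4. If $|S'|\ge(1-\theta)|S|$, return $h$. Otherwise replace $S$ by $S'$.
>
> If no round returns a function, return $0$.

**Theorem 9** *If $|\mathrm{Per}(f)|\ge b$, then with probability at least $1-\delta/|G|$ the output of SHIFT satisfies $\|h-f\|_\infty\le50\theta$.*

**Proof** Consider a round that starts with $S\supseteq\mathrm{Per}(f)$, and condition on the earlier rounds. Put $\bar f=\mathrm{Av}_Sf$. Outside the exceptional event of Proposition 8(1), we have $\|h-\bar f\|_\infty\le\omega$.

*The witness can be recovered.* Let $v\in\mathrm{Per}(f)$. Translations commute, so $\|T_v\bar f-\bar f\|_\infty\le\omega$, whatever the set $S$ may be. Thus $T_v$ changes $f-h$ by at most $4\omega$. It changes the exponent in the definition of $g$ by at most $(4\Lambda+1)\omega\le\theta/2$. Therefore
$$|T_vg-g|\le\theta|g|\qquad\text{for }v\in\mathrm{Per}(f).\tag{4}$$
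The sample $V_j$ is independent of $g$. Outside the exceptional event of Proposition 8(2),
$$\|\hat g-g\|_2\le5\theta\|g\|_2.\tag{5}$$

*No almost period is eliminated.* For $v\in\mathrm{Per}(f)$, (4) and (5) give
$$\|T_v\hat g-\hat g\|_2\le11\theta\|g\|_2\le12\theta\|\hat g\|_2.$$
So $S'\supseteq\mathrm{Per}(f)$. By induction, the statements above hold in every round, except on an event of probability at most $\delta/|G|$. We exclude this event.

*Some round returns a function.* Otherwise the final set would have fewer than $(1-\theta)^I|G|\le1$ elements, although it contains $0$.

*The returned function is accurate.* Consider the last round, and let $w=|g|$. For $v\in S'$, (5) gives
$$\|T_vg-g\|_2\le\big(12\theta(1+5\theta)+10\theta\big)\|g\|_2\le23\theta\|w\|_2.$$
For $a>0$ and $|\phi|\le1$ we have $|ae^{\mathbf i\phi}-1|\ge|\sin\phi|\ge|\phi|/2$. Applying this to $T_vg/g$ shows that $w|T_vf-f|\le2|T_vg-g|$ pointwise. Hence
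$$\|w(T_vf-f)\|_2\le46\theta\|w\|_2\qquad\text{for }v\in S'.$$
For the other $v\in S$, which form a fraction at most $\theta$ of $S$, the left side is at most $\|w\|_2$. Averaging over $S$ and using $\|h-\bar f\|_\infty\le\omega\le\theta$, we obtain
$$\|w(f-h)\|_2\le48\theta\|w\|_2.\tag{6}$$

Let $\pi$ be the probability distribution proportional to $w^2=e^{2\Lambda|f-h|}$. By (6), $\mathbb E_\pi|f-h|\le48\theta$. Its entropy $\mathrm{Ent}(\pi)$ is at most $\log|G|=\theta\Lambda$. Consequently
$$2\Lambda\|f-h\|_\infty\le\log\sum_xw(x)^2=2\Lambda\,\mathbb E_\pi|f-h|+\mathrm{Ent}(\pi)\le97\theta\Lambda.\qquad■$$

We now localize the procedure. Let $G=q^{-1}\mathbb Z^d/\mathbb Z^d$, where $q$ is a power of two. For each scale $\tau\in\{1,\frac12,\dots,\frac1q\}$ and each $z\in\tau\mathbb Z^d/\mathbb Z^d$, put
$$f_{\tau,z}(x)=\min\big\{f(x),\ (2-\|x-z\|/\tau)_+\big\}.$$
Then $f=\max_zf_{\tau,z}$ at every scale, and $f_{1,0}=f$.

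> **Procedure BAND$(f,b)$.** Run SHIFT on every $f_{\tau,z}$, using the same samples $U_j,V_j$ in all runs. Let $h_\tau$ be the pointwise maximum of the outputs at scale $\tau$. While two remaining functions $h_\tau$ differ by more than $100\theta$ at some point $x$, read $f(x)$ and discard every $h_\tau$ with $|h_\tau(x)-f(x)|>50\theta$. Return any remaining function, or $0$ if there is none.

**Corollary 10** *Suppose that, at some unknown scale $\tau$, we have $|\mathrm{Per}(f_{\tau,z})|\ge b$ for all $z$. Let $A\subseteq G$ be fixed. With probability at least $1-2\delta$, BAND returns $h$ with $\|h-f\|_\infty\le150\theta$, and it reads $f$ at no more than*
$$4Ip|A|+\log(1/\delta)+\log_2q$$
*points of $A$.*

**Proof** By Theorem 9 and a union bound over $z$, we have $\|h_\tau-f\|_\infty\le50\theta$ at the given scale, with probability at least $1-\delta$. This function is then never discarded, so the output is within $100\theta$ of it.

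Each comparison discards a function, so there are at most $\log_2q$ comparisons. The number $Z$ of sampled points in $A$ is binomial with mean at most $2Ip|A|$. Hence $\mathbb Ee^Z\le e^{4Ip|A|}$, and Markov's inequality completes the proof. ■

### 4.3. Estimation procedure: details and analysis

In this subsection $C$ denotes absolute constants. Given $\varepsilon,\alpha\in(0,1/2]$, let $q\ge4$ be the smallest power of two such that
$$Bq^{-\nu}\le\omega^2\varepsilon/2000,\tag{7}$$
where $\omega$ is given by (3) with $|G|=q^d$. Put
$$t_k=2^{-k},\qquad J=\lceil\log_2(9/\varepsilon)\rceil,\qquad \delta=\frac{\alpha}{3J},\qquad \mathcal L=\log\frac{q^d}{\alpha}.$$
Then $J\le C\mathcal L$, $\omega^{-1}\le C\mathcal L$, and
$$\mathcal L\le C\,\frac d\nu\log\frac{Bd}{\nu\varepsilon}+\log\frac1\alpha.$$

> **Algorithm 1.**
>
> *Input:* $\varepsilon,\alpha,B,\nu$ and volume bounds $\psi_0,\dots,\psi_{J-1}$.
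>
> Start with $A_0=G$ and $\hat M_0=1/2$. For $k=0,\dots,J-1$, with $t=t_k$:
>
> 1. Define $f=0$ outside $A_k$. For $x\in A_k$, let $f(x)$ be the projection of $(\bar Y(x)-\hat M_k+5t)/(6t)$ onto $[0,1]$. Here $\bar Y(x)$ is the mean of $\lceil(\omega t)^{-2}\log(2|G|/\delta)\rceil$ fresh responses at $x$. They are requested only when $f(x)$ is first read.
> 2. Compute $h=\mathrm{BAND}(f,b)$ with $b=q^d\psi_k$, and put $\hat u=\hat M_k-5t+6th$.
> 3. Put $\hat M_{k+1}=\max_G\hat u$ and $A_{k+1}=\{x\in G:\ \hat u(x)\ge\hat M_{k+1}-7t/2\}$.
>
> *Output:* $\hat M=\hat M_J$, and the union $\hat L$ of the closed cubes of side $1/q$ centred at the points of $A_J$.

**Theorem 11** *Let Assumption 1 hold, and suppose that*
$$0<\psi_k<\psi(\omega^2t_k/8,\ 40/\omega),\qquad 0\le k<J.\tag{8}$$
*With probability at least $1-\alpha$, the output of Algorithm 1 satisfies*
$$L_M\subseteq E_{\varepsilon/4}\subseteq\hat L\subseteq E_\varepsilon,\qquad |\hat M-M|\le\varepsilon,\tag{9}$$
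*and step $k$ requests at most*
$$C\mathcal L^7\,\frac{\mathrm{Vol}(E_{9t_k})}{t_k^2\,\psi_k}\tag{10}$$
*responses, all at points of $E_{8t_k}$.*

*In particular, on $\mathcal P(D,\gamma)$ the choice $\psi_k=\frac\lambda2(\omega^3t_k/320)^D$ gives (9) with*
$$n\le C^{D+1}\,\frac K\lambda\ \varepsilon^{-(2+D-\gamma)}\,\mathcal L^{7+3D}.\tag{11}$$
*This choice does not use $K$ or $\gamma$.*

**Proof** We prove by induction that
$$E_{6t_k}\cap G\subseteq A_k\subseteq E_{8t_k},\qquad |\hat M_k-M|\le t_k,\tag{12}$$
with each step failing with conditional probability at most $3\delta$. The case $k=0$ is clear. Assume (12) for some $k<J$, and write $t=t_k$. Note that $t>\varepsilon/9$.

*Step 1: the truncated function.* Put
$$u=\max(\eta,\hat M_k-5t),\qquad f^*=\frac{u-\hat M_k+5t}{6t}.$$
By (12), $f^*$ takes values in $[0,1]$ and vanishes on $G\setminus A_k$.

We may regard the means $\bar Y(x)$, $x\in A_k$, as drawn in advance, independently of the samples used by BAND. With probability at least $1-\delta$, each of them is within $2\omega t$ of $\eta(x)$. Then
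$$\|f-f^*\|_{\infty}\le\omega/3\quad\text{on }G.\tag{13}$$
We condition on such an $f$.

*Step 2: the hypothesis of Corollary 10.* By (8), there is $r\in(0,1/2]$ with the following property. For every $z$, there is a set of shifts of volume greater than $\psi_k$ whose members satisfy $\|v\|\le r$ and
$$\Omega(x,v)\le\omega^2t/8\quad\text{whenever }\|x-z\|\le40r/\omega.$$
Round these shifts to the nearest points of $G$. This gives at least $b=q^d\psi_k$ distinct shifts. Rounding at most doubles $\|v\|$, and it changes $\Omega$ by at most $2Bq^{-\nu}$.

Let $\tau$ be the integer power of two in $[2r/\omega,4r/\omega)$. By (7), the rounded shifts satisfy
$$\|v\|\le\omega\tau,\qquad \Omega(x,v)\le\omega^2t/7\quad\text{whenever }\|x-z\|\le10\tau.\tag{14}$$
We claim that each of them satisfies
$$|u(x+v)-u(x)|\le2\omega t\quad\text{whenever }\|x-z\|\le3\tau.\tag{15}$$

Suppose that the two values of $u$ differ. Let $y\in\{x,x+v\}$ have the larger one, and write the other point as $y+v'$ with $v'=\pm v$. Then $u(y)=\eta(y)>\hat M_k-5t$, so $\Delta(y)<6t$. Also
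$$u(y)-u(y+v')\le\Delta(y+v')-\Delta(y).$$
Take $m=\lceil6/\omega\rceil\le7/\omega$. The points $y-jv'$ with $0\le j<m$ are within $m\|v\|\le7\tau$ of $x$. Since $\Omega$ is even in $v$, (14) allows us to apply Lemma 7 with $\kappa=\omega^2t/7$. This proves (15).

By (13) and (15), $|f(x+v)-f(x)|\le\omega$ for all $x\in G$ with $\|x-z\|\le3\tau$. There are three cases.

* If $\tau\ge1$, this covers all $x\in G$, so $|\mathrm{Per}(f_{1,0})|\ge b$.
* If $1/q\le\tau<1$, the shift $v$ changes the cutoff $(2-\|x-z\|/\tau)_+$ by at most $\omega$. When $\|x-z\|>3\tau$, the cutoff vanishes at both $x$ and $x+v$. Hence $|\mathrm{Per}(f_{\tau,z})|\ge b$ for all $z$.
* If $\tau<1/q$, then $b<(2rq)^d<1$, and the shift $0$ suffices at any scale.

*Step 3: the new search domain.* Exclude the exceptional event of Corollary 10 with $A=A_k$. Together with (13), the corollary gives
$$|\hat u-u|\le6t(150\theta+\omega/3)\le t/8\quad\text{on }G.$$
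By (7) and (12), $\max_Gu\in[M-t/8,M]$. Therefore $|\hat M_{k+1}-M|\le t/4$.

If $x\in G$ and $\Delta(x)\le3t$, then $\hat u(x)\ge\hat M_{k+1}-3t-3t/8$, so $x\in A_{k+1}$. Conversely, if $x\in A_{k+1}$, then
$$u(x)\ge M-7t/2-3t/8>M-4t\ge\hat M_k-5t.$$
Thus $u(x)=\eta(x)$ and $\Delta(x)<4t$. This proves (12) for $k+1$.

*Step 4: the number of responses.* Responses are requested only in $A_k$. By Corollary 10, at most $C\mathcal L^4(1+|A_k|/b)$ of its points are read. Each costs at most $C\mathcal L^3t^{-2}$ responses. So the step uses at most
$$C\mathcal L^7t^{-2}\big(1+|A_k|/b\big)\tag{16}$$
responses.

The cubes of side $1/q$ centred in $A_k$ lie in $E_{9t}$, so $|A_k|/b\le\mathrm{Vol}(E_{9t})/\psi_k$. The last ratio is at least 1, by (1) and (8). This gives (10).

Finally, $\varepsilon/18<t_J\le\varepsilon/9$, so (9) follows from (7) and from (12) with $k=J$. Under Assumptions 2 and 3, the stated choice of $\psi_k$ satisfies (8). Summing the resulting geometric series in (10) gives (11). ■

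**Remark 12** *Let $\rho$ be a translation invariant metric with $\rho(v)\le B\|v\|^\nu$ and $\varphi(2t)=O(\varphi(t))$. For 1-Lipschitz functions we may take $\psi_k=\frac12\varphi(\omega^2t_k/16)$. The sum of (10) is then within a power of $\mathcal L$ of the lower bound (2), at every function covered by that bound. So knowing $\varphi$ is as good as knowing $\rho$, up to logarithms, function by function.*

*Some input of this kind is necessary. By (2) with $\rho(v)=\|v\|^\nu$, a procedure that is accurate under Assumption 1 alone must pay for smoothness $\nu$ even at much smoother functions.*

**Remark 13** *A round of SHIFT takes a bounded number of fast Fourier transforms and one sort. In particular, one autocorrelation gives all the norms $\|T_v\hat g-\hat g\|_2$. Apart from averaging responses, Algorithm 1 therefore uses $|G|^2\mathcal L^{O(1)}$ arithmetic operations. For globally invariant metrics only the scale $\tau=1$ is needed, and $|G|\mathcal L^{O(1)}$ operations suffice.*

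**Corollary 14** *Consider a problem in $\mathcal P(D,\gamma)$.*

1. *Given $D$, $\lambda$ and a horizon $n$, there is a strategy with cumulative regret*
$$\mathbb E\sum_{i\le n}\Delta(X_i)=\tilde O\big(n^{\frac{1+D-\gamma}{2+D-\gamma}}\big).$$
2. *There is a procedure, depending only on $n,\alpha,B,\nu$ and $d$, that uses at most $n$ responses and returns $\hat x$ and $\hat M$ such that, with probability at least $1-\alpha$,*
$$\Delta(\hat x)+|\hat M-M|=\tilde O\big(n^{-\frac1{2+D-\gamma}}\big).$$
3. *Suppose that $\lambda t^D\le\mathrm{Vol}(P_t)\le t^D/\lambda$ for $t\le1$, with $\lambda$ known. Then (9) can be achieved with probability at least $1-\alpha$ using $\tilde O(\varepsilon^{-(2+D-\gamma)})$ responses, without knowledge of $D$.*

**Proof** See Appendix B. ■

## 5. Concluding remarks

Theorem 9 can be read as an honest confidence band whose cost depends only on the number of almost periods. Honest bands cannot adapt to the size of the balls (Low (1997)). The theorem shows that they can adapt to their shape. It holds on every finite abelian group, including the Boolean cube.

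We used the torus to avoid boundary effects, and we have not treated maxima on the boundary of a domain. Our smoothness condition concerns windows, whereas several of the tree-based methods cited above need smoothness only at one maximizer. The constants and logarithmic powers are far from practical, and the running time is exponential in $d$. We do not know whether Theorem 9 extends to noncommutative groups, or whether smoothness of order above two can be fully exploited when the metric is unknown.

## Appendix A. Proof of Proposition 8

We use Bernstein's inequality in the following form. A sum of independent centred real variables, each bounded by $a$ in absolute value and with total variance at most $V$, exceeds $s$ in absolute value with probability at most $2\exp\big(-s^2/(2V+2as/3)\big)$.

For part 1, apply this at each point of $G$ with $a=V=1/(pb)$ and $s=\omega$.

For part 2, we may assume that $\|g\|_2=1$. Let $W$ be the given set of shifts. Translating a maximizer of $|g|$ by the elements of $W$ shows that $1\ge b(1-\theta)^2\|g\|_\infty^2$. Hence $\|g\|_\infty\le2/\sqrt b$.

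For a character $\chi$ of $G$, put
$$c_\chi=|G|^{-1/2}\sum_xg(x)\overline{\chi(x)},\qquad a_\chi=\frac1{|W|}\sum_{v\in W}\chi(v).$$
Parseval's identity gives
$$\sum_\chi|a_\chi|^2=\frac{|G|}{|W|},\qquad \sum_\chi|1-a_\chi|^2|c_\chi|^2=\|g-\mathrm{Av}_Wg\|_2^2\le\theta^2.$$
By the first identity, at most $m$ characters have $|a_\chi|\ge1/2$. Let $\Gamma$ be a set of exactly $m$ characters that contains them. The second inequality gives $\|c1_{\Gamma^c}\|_2\le2\theta$.

Let $\tilde c_\chi$ be the Fourier coefficients of $g1_U/p$, and put $\sigma=\theta\sqrt{b/(4|G|)}$. Then $\sigma\sqrt m\le\theta$. Apply Bernstein's inequality to the real and imaginary parts of $\tilde c_\chi-c_\chi$, with
$$V=\frac1{p|G|},\qquad a=\frac{2}{p\sqrt{b|G|}},\qquad s=\frac\sigma{\sqrt2}.$$
It follows that $\max_\chi|\tilde c_\chi-c_\chi|\le\sigma$ with probability at least $1-4|G|e^{-pb\theta^2/20}$. For $p=1$ this holds surely.

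Work on this event, and let $\hat\Gamma$ be the set of $m$ characters kept by $\mathcal H$. The sets $\Gamma\setminus\hat\Gamma$ and $\hat\Gamma\setminus\Gamma$ have the same size. If $\chi$ is in the first and $\chi'$ is in the second, then $|c_\chi|\le|c_{\chi'}|+2\sigma$. Pairing their elements and using the triangle inequality gives
$$\|c1_{\hat\Gamma^c}\|_2\le\|c1_{\Gamma^c}\|_2+2\sigma\sqrt m\le4\theta.$$
Therefore
$$\|\mathcal H(g1_U/p)-g\|_2\le\|(\tilde c-c)1_{\hat\Gamma}\|_2+\|c1_{\hat\Gamma^c}\|_2\le5\theta.\qquad■$$

## Appendix B. Proof of Corollary 14

*Part 1.* Run Algorithm 1 with $\varepsilon=n^{-1/(2+D-\gamma)}$ and $\alpha=1/n$. If it ends before the horizon, play a point of $\hat L$ for the remaining rounds. On the event of Theorem 11, every response in step $k$ has regret at most $8t_k$. By (10), the total regret is at most
$$\sum_{k<J}\tilde O\big(t_k^{-(1+D-\gamma)}\big)+n\varepsilon=\tilde O(n\varepsilon).$$
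The complementary event adds at most 1 to the expectation.

*Part 2.* Take $\varepsilon=n^{-1/2}$. At step $k$ choose
$$\psi_k=\frac{C_1\mathcal L^8|A_k|}{q^d\,n\,t_k^2},$$
where $C_1$ is a large absolute constant. Abandon a step and stop if the budget runs out, if $A_{k+1}\not\subseteq A_k$, or if $|\hat M_{k+1}-\hat M_k|>2t_k$. Return the last accepted $\hat M_k$ and any point $\hat x$ of the corresponding set $A_k$, which is nonempty by construction.

Let $k^*$ be the first index with
$$t_k^{2+D-\gamma}<C_2\mathcal L^{8+3D}/n,$$
where $C_2$ is large in terms of $C_1,K,\lambda$ and $D$. Then $k^*\le J$.

If $k<k^*$ and (12) holds, then $|A_k|\le q^dK(9t_k)^\gamma$, so $\psi_k$ satisfies (8). The proof of Theorem 11 treats one step at a time, conditionally on the past, so it applies to this choice. By (16), the step costs at most $n/J$. It also passes both acceptance tests, by (12) for $k$ and $k+1$.

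Thus, with probability at least $1-\alpha$, the procedure reaches index $k^*$ and (12) holds there. Later accepted steps can only shrink the search domain, and they move the estimate by at most $4t_{k^*}$ in total. Hence $\Delta(\hat x)\le8t_{k^*}$ and $|\hat M-M|\le5t_{k^*}$.

*Part 3.* As in Minsker (2013), we learn the exponent from a small pilot sample. Assumption 1 and the upper bound on $\mathrm{Vol}(P_t)$ imply $D\le d/\nu$. Put $s=\varepsilon^{2\nu/(2\nu+d)}/9$. Averaging responses on a grid of mesh $(s/2B)^{1/\nu}$ gives a piecewise constant $\tilde\eta$ with $\|\tilde\eta-\eta\|_\infty\le s$, with probability at least $1-\alpha/2$. This takes $\tilde O(s^{-2-d/\nu})=\tilde O(\varepsilon^{-2})$ responses.

Let $\tilde P$ be the set $P_{5s}$ computed from $\tilde\eta$. Then $P_s\subseteq\tilde P\subseteq P_{9s}$. Define $\hat D$ by
$$s^{\hat D}=\lambda\,9^{-d/\nu}\,\mathrm{Vol}(\tilde P).$$
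It follows that $\lambda^29^{-d/\nu}s^D\le s^{\hat D}\le s^D$, so
$$D\le\hat D\le D+O\big(1/\log(1/\varepsilon)\big).$$
Assumption 3 therefore holds with $\hat D$ in place of $D$. Run Algorithm 1 with $\hat D$ and $\alpha/2$. Since $\varepsilon^{-\hat D}=O(\varepsilon^{-D})$, the claim follows from (11). ■
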